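# Local Density Estimators which Preserve Moments and Reproduce Gaussian Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel density estimators are probability densities, local moment matching preserves the sample mean and covariance, and local log-likelihood estimation has no smoothing bias for Gaussian densities. We ask whether one local estimator can have all three properties, and at what cost in accuracy. It can, and the last two properties force its bias to be $O(h^6)$. More generally, a local estimator which reproduces log-polynomial densities of degree $p\ge1$ and preserves moments up to order $q$ has bias $O(h^{p+q+2})$. We determine all possible leading bias terms. Each of them, together with any compatible smooth equivalent kernel, is attained by a nonnegative estimator. The basic example is obtained by gluing local log-likelihood fits together. For the Gaussian kernel it is an explicit Gaussian mixture, and it estimates a smooth density and its derivatives at faster rates than refined local moment matching.

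**Contents.** 1 Introduction. 2 Local Estimators of $f$. 3 Asymptotic Properties. A Appendix: Proofs and Auxiliary Results.

## 1 Introduction

Let $X_1,\dots,X_n$ be a random sample from a distribution $P$ on $\mathbb R^d$ with density $f$, and put $\ell=\log f$. We wish to estimate $f$ and its derivatives at a point $x$ with $f(x)>0$, using the observations at a distance of order $h$ from $x$.

Strähl, Ziegel and Dümbgen (2018) compare several methods for this task, each with a virtue which the others lack. The kernel density estimator (K) is a probability density, but its bias is of order $h^2$. Local moment matching (M) has the best rates in their comparison and retains the sample mean and covariance, but it may be negative. The local log-likelihood estimator (L) of Loader (1996) and Hjort and Jones (1996) is positive and has no smoothing bias if $f$ is Gaussian, but it does not integrate to one. Can a single local estimator be nonnegative, preserve mass, mean and covariance, and reproduce Gaussian densities? How much accuracy must be given up?

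It turns out that these requirements improve the order of the bias. If a local estimator reproduces log-polynomial densities of degree $p\ge1$ and preserves moments up to order $q$, its bias is necessarily
$$
h^{p+q+2}\sum_{|\alpha|=q+1,\ |\beta|=p+1}c_{\alpha\beta}\,\partial^\alpha\bigl(f\,\partial^\beta\ell\bigr)(x)+o(h^{p+q+2})
$$
with constants $c_{\alpha\beta}$. Theorem 3.2 proves this together with a converse, which shows that nonnegativity restricts neither the bias nor the variance any further. The addition of the two orders is a nonlinear effect. For convolution with a kernel, reproducing polynomials and preserving moments are the same condition, and nothing is gained by imposing both.

Nonnegative estimators with higher order bias have so far been studied one construction at a time; see Jones and Signorini (1997). Data sharpening yields probability densities with bias of any order (Hall and Minnotte, 2002). Jones, Signorini and Hjort (1999) combine fourth order bias with a global parametric start. Recent corrections of order six include the denoisers of Liang (2025) and one based on entropic transport (arXiv:2612.51171). To our knowledge, no earlier estimator combines higher order bias with all three properties above, and no earlier result derives the bias from these properties.

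Our examples average overlapping local fits. In regression, this device and the resulting doubling of the bias order are due to He and Huang (2009) and Huang and Chan (2014). For densities, Cheng, Choi, Fan and Hall (2000) average two off-centre fits and obtain a positive estimator of order four. For the Gaussian kernel, our formula amounts to one step of the moment matching sampler of Zhang et al. (2023), started at the empirical distribution.

Section 2 defines local estimators and introduces the glued log-likelihood estimator (GL). Section 3 contains the classification, the asymptotics of (GL) and its derivatives, and an extension from the logarithm to power transformations. All proofs are in Appendix A.

## 2 Local Estimators of $f$

### 2.1 Preliminaries

For $\gamma\in\mathbb N_0^d$, the symbols $|\gamma|$, $\gamma!$, $z^\gamma$ and $g^{(\gamma)}=\partial^\gamma g$ have their usual meaning, and $\mu_\gamma(g)=\int g(z)z^\gamma\,dz$. We write $\mathcal P_p$ for the polynomials on $\mathbb R^d$ of degree at most $p$, and $\mathcal C_c^\infty$ for the smooth functions with compact support. Generic constants are denoted by $C$.

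Measures are identified with their densities, and $\hat P_n$ is the empirical distribution. We magnify a measure $P$ around $x$ by setting
$$
P_{x,h}(E)=h^{-d}P(x+hE).
$$
If $P$ has density $f$, then $P_{x,h}$ has density $f(x+h\,\cdot)$.

Let $H^{-r}$ be the Hilbert space dual to the Sobolev space $H^r(\mathbb R^d)$. For $r>d/2$, the map $z\mapsto\delta_z$ into $H^{-r}$ is continuous and has constant norm. Hence $H^{-r}$ contains all finite signed measures.

A *differential polynomial of weight $k$* is a linear combination $B[v]$, with constant coefficients, of products $v^{(\gamma_1)}\cdots v^{(\gamma_j)}$ in which all $|\gamma_i|\ge1$ and $\sum_i|\gamma_i|=k$. For $k=0$ it is a constant.

### 2.2 Three Requirements

We consider estimators $\hat f_{n,h}=T_h\hat P_n$, where $T_h$ maps probability measures to signed measures. The (smoothing) bias is $T_hf-f$.

**Definition 2.1.** The family $(T_h)_{h>0}$ is a *local estimator* if there are a window $\chi\in\mathcal C_c^\infty$, a number $r>d/2$, an open cone $\mathcal V\subset H^{-r}$ containing $\chi$, and a function $\Psi:\mathcal V\to\mathbb R$ such that:

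- $\Psi$ is infinitely Fréchet differentiable, and $\Psi(t\nu)=t\Psi(\nu)$ for $t>0$;
- on the open set $\{x:\chi P_{x,h}\in\mathcal V\}$, the measure $T_hP$ has density $\Psi(\chi P_{x,h})$.

Its *equivalent kernel* is the continuous, compactly supported function $G(z)=D\Psi(\chi)[\chi(z)\delta_z]$.

Thus the estimate at $x$ depends smoothly on the data in a window around $x$, whenever these data look roughly uniform. Homogeneity of $\Psi$ expresses equivariance under a common rescaling of data and bandwidth. With kernels in $\mathcal C_c^\infty$, the definition covers (K), (M) and (L), as well as the skewed fits mentioned above. The properties of interest are:

- **(N)** $T_hP$ is nonnegative for every $P$.
- **(C$_q$)** $T_hP$ has total mass one. If $P$ has finite moments of order $q$, then the moments of $T_hP$ and $P$ up to order $q$ coincide.
- **(E$_p$)** If $\ell$ agrees near $x$ with a polynomial in $\mathcal P_p$, then $T_hf(x)=f(x)$ for all sufficiently small $h$.

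For symmetric kernels, (K) satisfies (N) and (C$_1$), (M) satisfies (C$_3$), and (L) satisfies (N) and (E$_2$).

### 2.3 Glued Local Log-Likelihood Estimation

Let $K$ be a probability density and $K_h(z)=h^{-d}K(z/h)$. We assume either that $K\in\mathcal C_c^\infty$ and $p\ge1$, or that $K$ is the standard Gaussian density $\varphi$ and $p=2$. Put
$$
\tau(z)=(z^\gamma)_{|\gamma|\le p},\qquad J=\int K\tau\tau^\top,\qquad F(u)=\int K\tau e^{u}\quad(u\in\Theta),
$$
where $\Theta=\mathcal P_p$ in the first case and $\Theta=\{u\in\mathcal P_2:I_d-D^2u\text{ is positive definite}\}$ in the second. The map $F$ is the gradient of $u\mapsto\int Ke^u$, whose Hessian is positive definite. So $F$ is a diffeomorphism onto an open set, and this set is a cone because $F(u+t)=e^tF(u)$ for $t\in\mathbb R$.

The local log-likelihood fit at a centre $y$ is the polynomial
$$
u_y=F^{-1}\Bigl(\int K\tau\,dP_{y,h}\Bigr),
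$$
if it exists. The density estimator (L) reports $\exp u_y(0)$. We use the entire fit instead. Define
$$
Q_y(dx)=\begin{cases}K_h(x-y)\exp u_y\bigl(h^{-1}(x-y)\bigr)\,dx&\text{if }u_y\text{ exists},\\ K_h(x-y)\,P(dx)&\text{otherwise},\end{cases}
\qquad T_h^{\mathtt{GL}}P=\int Q_y\,dy .
$$

**Lemma 2.2.** *The family $(T_h^{\mathtt{GL}})$ satisfies (N) and (C$_p$). If $K\in\mathcal C_c^\infty$, it is a local estimator satisfying (E$_p$), with equivalent kernel*
$$
G_K(v)=\int K(z)\,\tau(z)^\top J^{-1}\tau(z+v)\,K(z+v)\,dz. \tag{1}
$$

**The Gaussian kernel.** Let $K=\varphi$, and suppose that the data do not lie in a hyperplane. Let $\hat\mu(y)$ and $\hat\Sigma(y)$ be the mean and covariance of the points $h^{-1}(X_i-y)$ under weights proportional to $K_h(X_i-y)$. Then all fits exist, and
$$
\hat f^{\mathtt{GL}}_{n,h}(x)=\int\hat f^{\mathtt K}_{n,h}(y)\;\mathcal N\bigl(x;\,y+h\hat\mu(y),\,h^2\hat\Sigma(y)\bigr)\,dy, \tag{2}
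$$
where $\hat f^{\mathtt K}_{n,h}$ is the kernel density estimator and $\mathcal N$ denotes a Gaussian density. The ingredients are exactly those of (L). To sample from (2), draw $Y$ from $\hat f^{\mathtt K}_{n,h}$ and return $Y+h\hat\mu(Y)+h\hat\Sigma(Y)^{1/2}Z$ with an independent $Z\sim\varphi$.

**Lemma 2.3.** *Let $K=\varphi$ and $h>0$.*

*(a) The function (2) is a strictly positive, smooth probability density with the mean and covariance of $\hat P_n$. It may be differentiated under the integral.*

*(b) If $\int f|\ell|<\infty$, then $T_h^{\mathtt{GL}}f=f$ if and only if $f$ is Gaussian.*

## 3 Asymptotic Properties

In this section $x$ is fixed, $h\to0$ and $nh^d\to\infty$. We write $f\in\mathcal C^s(x)$ if $f$ is positive and $s$ times continuously differentiable near $x$. For a function $G$, put
$$
Y_{n,h}(G)=\frac1{nh^d}\sum_{i=1}^n\Bigl[G\bigl(h^{-1}(X_i-x)\bigr)-\mathbb E\,G\bigl(h^{-1}(X_1-x)\bigr)\Bigr].
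$$
For the functions $G$ below, Lindeberg's theorem gives $(nh^d)^{1/2}Y_{n,h}(G)\to\mathcal N\bigl(0,f(x)\int G^2\bigr)$ in distribution.

### 3.1 Linear Expansions

**Lemma 3.1.** *For every local estimator there are differential polynomials $B_k$ of weight $k=0,1,\dots$ with the following property. If $f\in\mathcal C^s(x)$, then $T_h\hat P_n$ has a density near $x$ with asymptotic probability one, and*
$$
\hat f_{n,h}(x)=T_hf(x)+Y_{n,h}(G)+o_p\bigl((nh^d)^{-1/2}\bigr),
$$
$$
T_hf(x)=f(x)\sum_{k=0}^sh^kB_k[\ell](x)+o(h^s). \tag{3}
$$

To first order, a local estimator is therefore described by its equivalent kernel and its leading bias term.

### 3.2 Classification

Let $p\ge1$, $q\ge0$ and $m=p+q+2$. For an array $c=(c_{\alpha\beta})$ indexed by $|\alpha|=q+1$ and $|\beta|=p+1$, put
$$
A_cf=\sum_{\alpha,\beta}c_{\alpha\beta}\,\partial^\alpha\bigl(f\,\partial^\beta\log f\bigr).
$$
We call a function $G$ *compatible* with $c$ if
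$$
\mu_\gamma(G)=\begin{cases}1&\text{if }\gamma=0,\\ 0&\text{if }0<|\gamma|<m,\\ \gamma!\sum_{\alpha+\beta=\gamma}c_{\alpha\beta}&\text{if }|\gamma|=m.\end{cases}
$$

**Theorem 3.2 (Classification).**

*(a) Suppose that a local estimator satisfies (E$_p$) and (C$_q$). Then there is a unique array $c$ such that*
$$
T_hf(x)=f(x)+h^mA_cf(x)+o(h^m)\quad\text{for all }f\in\mathcal C^m(x),
$$
*and the equivalent kernel is compatible with $c$. If $f\in\mathcal C^s(x)$ with $s<m$, the bias is $o(h^s)$.*

*(b) Conversely, let $c$ be any array, and let $G\in\mathcal C_c^\infty$ be compatible with $c$. Then there is a local estimator satisfying (N), (E$_p$) and (C$_q$) with this array and this equivalent kernel.*

By part (b), the exponent $m$ cannot be improved. Moreover, the stochastic term of any kernel estimator of order $m$ with a kernel in $\mathcal C_c^\infty$ is shared by an estimator with all three properties.

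*Remark.* For $d=1$, the equivalent kernel determines the leading bias:
$$
T_hf-f=h^m\,\frac{\mu_m(G)}{m!}\,\bigl(f\,\ell^{(p+1)}\bigr)^{(q+1)}+o(h^m).
$$
For instance, the leading bias of (L) is known to be a multiple of $f(\ell^{(4)}+4\ell'\ell''')$. Any local modification of (L) which retains (E$_2$) and integrates to one must replace the factor $4$ by $1$. For $p=q=1$ we obtain $(f\ell'')''$, the operator in the equation of Derrida et al. (1991).

*Remark.* For $p=2$, part (a) needs (E$_2$) only for Gaussian densities. If the estimator is equivariant under $x\mapsto-x$, then $B_k=0$ for odd $k$. In that case (E$_2$) and (C$_1$) already imply a bias $O(h^6)$ for $f\in\mathcal C^6(x)$.

*Remark.* Some form of locality is needed. With the Gaussian kernel, the variance-corrected estimator of Jones (1991) preserves mean and variance and reproduces Gaussian densities, yet its bias is of order $h^2$. It depends on the variance of the entire sample.

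### 3.3 Glued Local Log-Likelihood Estimation

For (GL) we can identify the array $c$, treat derivatives, and include the Gaussian kernel, which Definition 2.1 does not cover. For $|\beta|=p+1$, let $\pi_\beta$ be $z^\beta$ minus its orthogonal projection onto $\mathcal P_p$ in $L^2(K)$. Put
$$
c_{\alpha\beta}=\frac{(-1)^p}{\alpha!\,\beta!}\int K\pi_\alpha\pi_\beta,\qquad|\alpha|=|\beta|=p+1. \tag{4}
$$

**Theorem 3.3 (Asymptotics for (GL)).** *Let $n^{-b_1}\le h\le n^{-b_2}$ with $0<b_2\le b_1<1/d$. Let $f\in\mathcal C^s(x)$ be bounded, where $|\gamma|\le s\le2p+2+|\gamma|$. If $K=\varphi$, assume that $\mathbb E\|X_1\|^\varepsilon<\infty$ for some $\varepsilon>0$. Then*
$$
h^{|\gamma|}\bigl(\partial^\gamma\hat f^{\mathtt{GL}}_{n,h}(x)-f^{(\gamma)}(x)\bigr)=h^s\bigl(b_\gamma+o(1)\bigr)+(-1)^{|\gamma|}Y_{n,h}\bigl(G_K^{(\gamma)}\bigr)+o_p\bigl((nh^d)^{-1/2}\bigr)
$$
*with $G_K$ as in (1). Here $b_\gamma=0$ if $s<2p+2+|\gamma|$, and otherwise $b_\gamma=\partial^\gamma A_cf(x)$ with $c$ as in (4).*

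**The Gaussian kernel.** Here the $\pi_\beta$ are Hermite polynomials, so the leading bias is
$$
\frac{h^6}{6}\sum_{i,j,k=1}^d\partial_i\partial_j\partial_k\bigl(f\,\partial_i\partial_j\partial_k\ell\bigr).
$$
The Fourier transform of $G_\varphi$ is $e^{-\|\xi\|^2}(1+\|\xi\|^2+\|\xi\|^4/2)$. For $d=1$, this is the sixth order kernel of Wand and Schucany (1990), rescaled by $\sqrt2$.

**Rates of convergence.** For $p=2$, $s\ge1$ and $h=Cn^{-1/(2s+d)}$, Theorem 3.3 gives
$$
\partial^\gamma\hat f^{\mathtt{GL}}_{n,h}(x)=f^{(\gamma)}(x)+O_p\bigl(n^{-(s-|\gamma|)/(2s+d)}\bigr),\qquad|\gamma|\le s\le6+|\gamma|.
$$
These are the optimal rates of Stone (1980). For $s=4$, the setting of Strähl et al. (2018), they equal the rates of refined moment matching, and the limiting distributions are now centred. For $s=6$, one bandwidth yields
$$
n^{-6/(12+d)},\qquad n^{-5/(12+d)},\qquad n^{-4/(12+d)}
$$
for $f$, $Df$ and $D^2f$. By the chain rule, the same rates hold for $\ell$, $D\ell$ and $D^2\ell$.

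### 3.4 Conclusions

For quadratic models, symmetric kernels and sufficiently smooth $f$, the methods compare as follows.

| | Nonnegative | Moments preserved | Reproduces Gaussians | Bias for $f$, $Df$, $D^2f$ |
|---|---|---|---|---|
| (K) | yes | up to order 1 | no | $h^2,\ h^2,\ h^2$ |
| (M), refined | no | up to order 3 | no | $h^4,\ h^4,\ h^2$ |
| (L) | yes | none | yes | $h^4,\ h^2,\ h^2$ |
| (GL) | yes | up to order 2 | yes | $h^6,\ h^6,\ h^6$ |

There is a price where the data are sparse. Conditions (N) and (C$_2$) force $T_h$ to leave a point mass unchanged. Accordingly, (GL) keeps isolated observations as atoms if $K$ has compact support, and turns them into narrow peaks if $K=\varphi$. Our asymptotic results are pointwise on $\{f>0\}$ and make no claim about global losses.

### 3.5 Using Different Scales

One may ask whether the logarithm is special. For $\theta\ne0$, let (E$_p^\theta$) be condition (E$_p$) with $f^{1/\theta}$ in place of $\ell$, at points where $f>0$. Moment matching corresponds to $\theta=1$.

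**Theorem 3.4.** *Let $p\ge1$, $q\ge0$ and $m=p+q+2$.*

*(a) Suppose that $\theta$ is not a positive integer. For every local estimator satisfying (E$_p^\theta$) and (C$_q$), there is an array $c$ such that for $f\in\mathcal C^m(x)$ and $u=f^{1/\theta}$,*
$$
T_hf(x)=f(x)+h^m\sum_{\alpha,\beta}c_{\alpha\beta}\,\partial^\alpha\bigl(u^{\theta-1}\partial^\beta u\bigr)(x)+o(h^m).
$$

*(b) If $\theta$ is a positive integer and $q\ge\theta p$, some local estimator satisfying (E$_p^\theta$) and (C$_q$) has bias of exact order $h^{q+1}$.*

So the orders add for all $p$ and $q$ precisely when $\theta$ is not a positive integer.

## A Appendix: Proofs and Auxiliary Results

### A.1 Basic Properties of (GL)

**Proof of Lemma 2.2.** Condition (N) is obvious. Whether or not $u_y$ exists,
$$
\int w\,dQ_y=\int w(x)K_h(x-y)\,P(dx)\quad\text{for all }w\in\mathcal P_p. \tag{5}
$$
Integrating over $y$ gives (C$_p$). To justify Fubini's theorem, use $\int(1+\|x\|)^p\,Q_y(dx)\le C(1+\|y\|)^pQ_y(\mathbb R^d)$ if $K$ has compact support, and (5) with $w=1+\|x\|^2$ if $K=\varphi$.

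Now let $K\in\mathcal C_c^\infty$, and let $\chi=1$ on a ball containing $\operatorname{supp}K-\operatorname{supp}K$. For $\nu\in H^{-r}$ and $z\in\operatorname{supp}K$, put $M_\nu(z)=\langle\nu,(K\tau)(\cdot+z)\rangle$. The map $\nu\mapsto M_\nu$ is bounded and linear into the continuous functions on $\operatorname{supp}K$, and $M_\chi\equiv F(0)$. For $\nu=\chi P_{x,h}$, the vector $M_\nu(z)$ consists of the local moments at the centre $x-hz$.

Let $\mathcal V$ be the open cone of all $\nu$ for which $M_\nu$ takes values in $F(\Theta)$. If $\chi P_{x,h}\in\mathcal V$, every centre $y$ with $K_h(x-y)>0$ has a fit. So Definition 2.1 holds with
$$
\Psi(\nu)=\int K(z)\exp\bigl(F^{-1}(M_\nu(z))(z)\bigr)\,dz .
$$
The derivative of $F^{-1}$ at $F(0)$ is $W\mapsto\tau^\top J^{-1}W$, which yields (1). Under the hypothesis of (E$_p$), we have $u_y=\ell(y+h\,\cdot)$ on $\operatorname{supp}K$ for all relevant centres and small $h$. Hence $T_h^{\mathtt{GL}}f(x)=f(x)$. ∎

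**Proof of Lemma 2.3.** (a) For fixed data and $h$, all normalized weights are at least $C^{-1}e^{-C\|y\|}$. The smallest eigenvalue of $\hat\Sigma(y)$ therefore has a lower bound of the same form. Since $\hat f^{\mathtt K}_{n,h}$ has Gaussian tails, every $x$-derivative of the integrand in (2) has an integrable bound not depending on $x$. The moments are given by Lemma 2.2.

(b) If $f$ is Gaussian, then $u_y=\ell(y+h\,\cdot)$ for all $y$. Conversely, let $T_h^{\mathtt{GL}}f=f$ and put $f_y(x)=\exp u_y(h^{-1}(x-y))$. Applying (5) to $w=\log f_y$ gives
$$
\iint K_h(x-y)\,(f-f_y)(x)\,(\ell-\log f_y)(x)\,dx\,dy=\int\bigl(f-T_h^{\mathtt{GL}}f\bigr)\,\ell=0 .
$$
The integrand on the left is nonnegative. So $f=f_y$ almost everywhere for some $y$, and $f$ is Gaussian. ∎

### A.2 Linear Expansions

**Proof of Lemma 3.1.** In $H^{-r}$ we have $\chi P_{x,h}\to f(x)\chi\in\mathcal V$. By independence,
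$$
\mathbb E\bigl\|\chi(\hat P_n-P)_{x,h}\bigr\|^2\le\frac{C}{nh^d}\int\chi(z)^2f(x+hz)\,dz=O\bigl((nh^d)^{-1}\bigr).
$$
Homogeneity gives $D\Psi(f(x)\chi)=D\Psi(\chi)$. The first expansion now follows from the continuity of $D\Psi$.

The function $\Phi(v)=\Psi(\chi e^v)$ is smooth near $0$ in the space of continuous functions on $\operatorname{supp}\chi$. For small $h$,
$$
T_hf(x)=f(x)\,\Phi\bigl(\ell(x+h\,\cdot)-\ell(x)\bigr)=f(x)\,\Phi\Bigl(\sum_{1\le|\gamma|\le s}h^{|\gamma|}\ell^{(\gamma)}(x)\frac{z^\gamma}{\gamma!}\Bigr)+o(h^s).
$$
Taylor's formula for $\Phi$ at $0$ gives (3). ∎

We record two further consequences. First, $D\Phi(0)[v]=\int Gv$. Hence $B_0=\mu_0(G)$ by homogeneity, and for $k\ge1$,
$$
\text{the linear part of }B_k[v]\text{ is }\sum_{|\gamma|=k}\mu_\gamma(G)\,v^{(\gamma)}/\gamma!. \tag{6}
$$
Second, (C$_q$) implies
$$
\int x^\gamma e^{v}B_k[v]\,dx=0\quad\text{for }k\ge1,\ |\gamma|\le q,\ v\in\mathcal C_c^\infty. \tag{7}
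$$
To see this, let $\ell$ be smooth with $\ell(x)+\|x\|$ constant outside a compact set. All its derivatives of positive order are bounded. For small $h$, the preceding proof then applies to all $x$ at once, with remainder at most $Ch^{s+1}f(x)$. So (C$_q$) gives $\int x^\gamma e^\ell B_k[\ell]=0$, and the normalizing constant of $e^\ell$ plays no role. Choose such a function $\ell_0$ vanishing near $\operatorname{supp}v$. Subtracting the identities for $\ell_0+v$ and $\ell_0$ gives (7).

### A.3 Necessity

The next lemma is the core of the paper. We represent multilinear differential expressions by polynomials, as in Gel'fand and Dikii (1975). The key is to expand around an arbitrary linear function. Its slope is an additional variable, and this makes the two hypotheses concern disjoint sets of variables.

**Lemma A.1.** *Let $p\ge1$, $q\ge0$ and $m=p+q+2$. Let $B$ be a differential polynomial of weight $k\ge1$ such that*

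*(i) $B[u]=0$ for all $u\in\mathcal P_p$;*

*(ii) $\int x^\gamma e^vB[v]\,dx=0$ for all $|\gamma|\le q$ and $v\in\mathcal C_c^\infty$.*

*If $k<m$, then $B=0$. If $k=m$, then $e^vB[v]=A_c(e^v)$ for a unique array $c$.*

**Proof.** For $N\ge1$, $a\in\mathbb R^d$ and smooth functions $v_1,\dots,v_N$, put
$$
L_N(a;v_1,\dots,v_N)=\frac{\partial^N}{\partial t_1\cdots\partial t_N}\bigg|_{t=0}\exp\Bigl(\sum_jt_jv_j\Bigr)\,B\Bigl[a^\top x+\sum_jt_jv_j\Bigr].
$$
This is a finite sum $\sum b_{\gamma_1,\dots,\gamma_N}(a)\prod_jv_j^{(\gamma_j)}$. Its symbol
$$
\sigma_N(a,\xi_1,\dots,\xi_N)=\sum b_{\gamma_1,\dots,\gamma_N}(a)\prod_j\xi_j^{\gamma_j}
$$
is a homogeneous polynomial of degree $k$ in $(a,\xi_1,\dots,\xi_N)$. The symbols determine $B$, because $L_N(0;v,\dots,v)$ is the $N$-th derivative at $0$ of the entire function $t\mapsto e^{tv}B[tv]$, which vanishes at $0$. Put
$$
\eta=a+\xi_1+\dots+\xi_N,
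$$
and let $\tilde\sigma_N$ be $\sigma_N$ written in the variables $(\eta,\xi_1,\dots,\xi_N)$.

**Step 1.** *Every monomial of $\tilde\sigma_N$ has degree at least $p+1$ in some $\xi_j$.*

Since $p\ge1$, hypothesis (i) gives $L_N=0$ whenever all $v_j$ lie in $\mathcal P_p$. Taking $v_j=x^{\gamma_j}$ and evaluating at $x=0$ shows that $b_{\gamma_1,\dots,\gamma_N}=0$ if all $|\gamma_j|\le p$. So the claim holds for $\sigma_N$. It survives the substitution $a=\eta-\sum_j\xi_j$.

**Step 2.** *Every monomial of $\tilde\sigma_N$ has degree at least $q+1$ in $\eta$.*

Fix $a,\xi_2,\dots,\xi_N$ and put $a'=a+\xi_2+\dots+\xi_N$. For $w\in\mathcal C_c^\infty$, let $v_1=e^{-a'^\top x}w$, and let $v_j=e^{\xi_j^\top x}$ for $j\ge2$. Apply (ii) to $\zeta\cdot(a^\top x+\sum_jt_jv_j)$, where $\zeta\in\mathcal C_c^\infty$ equals one near $\operatorname{supp}w$, and differentiate in $t_1,\dots,t_N$ at $0$. The derivative in $t_1$ vanishes off $\operatorname{supp}w$, so
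$$
0=\int x^\gamma e^{a^\top x}L_N\,dx=\int x^\gamma\,S(\partial)w\,dx,\qquad S(\eta)=\sigma_N(a,\eta-a',\xi_2,\dots,\xi_N).
$$
As $w$ is arbitrary, $S(-\partial)x^\gamma=0$ for $|\gamma|\le q$. Thus $S$ has no monomials of degree at most $q$. This holds for all $a,\xi_2,\dots,\xi_N$, so $\sigma_N$ lies in the ideal generated by the $\eta^\alpha$ with $|\alpha|=q+1$. Membership in this ideal does not depend on the choice of the remaining coordinates, and the claim follows.

**Step 3.** By Steps 1 and 2, every monomial of $\tilde\sigma_N$ has degree at least $m$. If $k<m$, all symbols vanish and $B=0$. If $k=m$, then
$$
\tilde\sigma_N=\sum_{j=1}^NR_{N,j}(\eta,\xi_j),
$$
where each $R_{N,j}$ is homogeneous of degree $q+1$ in $\eta$ and of degree $p+1$ in $\xi_j$.

Taking $v_i\equiv1$ for all $i\ne j$ turns $L_N$ into $L_1(a;v_j)$. So setting $\xi_i=0$ for $i\ne j$ shows that $R_{N,j}=R_{1,1}$. Write $R_{1,1}(\eta,\xi)=\sum c_{\alpha\beta}\eta^\alpha\xi^\beta$. Then
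$$
\tilde\sigma_N=\sum_{\alpha,\beta}c_{\alpha\beta}\,\eta^\alpha\sum_{j=1}^N\xi_j^\beta .
$$
Since $\partial^\beta(a^\top x)=0$, these are also the symbols of the differential polynomial $e^{-v}A_c(e^v)$. Hence the latter equals $B[v]$. The array is unique because it can be read off from $\tilde\sigma_1$. ∎

**Proof of Theorem 3.2(a).** By (3) and (E$_p$), we have $B_0=1$ and $B_k[u]=0$ for $k\ge1$ and $u\in\mathcal P_p$. For $p=2$, Gaussian densities suffice here, because their pairs $(D\ell(x),D^2\ell(x))$ fill an open set and $B_k$ is a polynomial. By (7) and Lemma A.1, $B_k=0$ for $0<k<m$, and $fB_m[\ell]=A_cf$. The linear part of $B_m[v]$ is then $\sum c_{\alpha\beta}v^{(\alpha+\beta)}$, so compatibility follows from (6). ∎

### A.4 Sufficiency

We first expand the residual of a local fit. Fix $f_o>0$ and a closed ball $V\subset F(\Theta)$ around $M_o=f_oF(0)$. If $K=\varphi$, take $V$ so small that $F^{-1}(M)(z)\le C+\|z\|^2/8$ for all $M\in V$.

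Call a smooth function $g>0$ *admissible* if it equals $f_o$ outside a compact set and
$$
\tilde M(y,h)=\int K(w)\tau(w)g(y+hw)\,dw\in V\quad\text{for all }(y,h)\in\mathbb R^d\times\mathbb R .
$$
The last condition holds if $\|g-f_o\|_\infty$ is small. So any polynomial with value $f_o$ at $x$ agrees near $x$ with an admissible function.

**Lemma A.2.** *Let $g$ be admissible and $u_{y,h}=F^{-1}(\tilde M(y,h))$. Then*
$$
g(y+hz)-\exp u_{y,h}(z)=h^{p+1}\rho(y,z,h)
$$
*with a smooth function $\rho$ satisfying*
$$
\int K(z)\tau(z)\rho(y,z,h)\,dz=0,\qquad\rho(y,z,0)=g(y)\sum_{|\beta|=p+1}\partial^\beta\log g(y)\,\frac{\pi_\beta(z)}{\beta!}.
$$
*The function $\rho$ and each of its derivatives in $(y,h)$ are bounded when $z$ ranges over a bounded set. If $K=\varphi$, they are bounded by $Ce^{\|z\|^2/4}$.*

**Proof.** The coefficients of $u_{y,h}$ are smooth in $(y,h)$ with bounded derivatives. So the left hand side is smooth and obeys the stated bounds.

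Fix $y$ and let $h\to0$. Let $v\in\mathcal P_p$ be the Taylor polynomial of $z\mapsto\log g(y+hz)$, and put $t(z)=\sum_{|\beta|=p+1}\partial^\beta\log g(y)\,z^\beta/\beta!$. Then
$$
g(y+hz)-e^{v(z)}=h^{p+1}g(y)t(z)+O(h^{p+2}),
$$
where for $K=\varphi$ the remainder is at most $C|h|^{p+2}e^{\|z\|^2/4}$. Consequently,
$$
\tilde M(y,h)=F(v)+h^{p+1}g(y)\int K\tau t+O(h^{p+2}).
$$
Since $DF(v)=g(y)J+O(h)$, we get $u_{y,h}=v+h^{p+1}\Pi t+O(h^{p+2})$, where $\Pi$ is the projection onto $\mathcal P_p$ in $L^2(K)$. So the residual equals $h^{p+1}g(y)(t-\Pi t)+O(h^{p+2})$.

Taylor's formula in $h$ with integral remainder now yields $\rho$ and its bounds. The orthogonality relation is the equation defining $u_{y,h}$. ∎

**Proof of Theorem 3.2(b).** Choose a kernel $K\in\mathcal C_c^\infty$ and a function $\psi\in\mathcal C_c^\infty$ with $\int\psi=1$ and $\operatorname{supp}\psi\subset\{K>0\}$. Let $u_y$ and $u_y^*$ be the local fits of degrees $p$ and $m$. By Lemma 2.2 and part (a), the glued estimator of degree $m$ has bias $o(h^m)$, and its equivalent kernel $G^*\in\mathcal C_c^\infty$ satisfies $\mu_\gamma(G^*)=0$ for $0<|\gamma|\le m$. We perturb its local pieces.

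**Step 1 (decomposition of the kernel).** By Poincaré's lemma with compact supports, any $w\in\mathcal C_c^\infty$ equals $(\int w)\psi+\sum_j\partial_jw_j$ with $w_j\in\mathcal C_c^\infty$. Iterating gives
$$
w=\sum_{|\gamma|\le m}a_\gamma\psi^{(\gamma)}+\sum_{|\gamma|=m+1}\partial^\gamma w_\gamma,\qquad w_\gamma\in\mathcal C_c^\infty .
$$
If all moments of $w$ up to order $m$ vanish, then all $a_\gamma$ vanish, by induction on $|\gamma|$. By compatibility, this is the case for $w=G-G^*-(-1)^m\sum c_{\alpha\beta}\psi^{(\alpha+\beta)}$. Each remaining term $\partial^\gamma w_\gamma$ is a derivative $\partial^{\alpha+\beta}$ of a function with integral zero. So there are $U_{\alpha\beta}\in\mathcal C_c^\infty$ with
$$
G-G^*=(-1)^m\sum_{\alpha,\beta}U_{\alpha\beta}^{(\alpha+\beta)},\qquad\int U_{\alpha\beta}=c_{\alpha\beta}.
$$
Define
$$
\Gamma(z,w)=(-1)^{p+1}\sum_{\alpha,\beta}\partial_z^\alpha\partial_w^\beta\bigl[\psi(z)\,U_{\alpha\beta}(w-z)\bigr].
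$$
This function is orthogonal to $\mathcal P_q$ in $z$ and to $\mathcal P_p$ in $w$. Leibniz's rule and integration by parts give, respectively,
$$
\int\Gamma(z,z+v)\,dz=(G-G^*)(v),\qquad\iint z^\alpha\pi_\beta(w)\,\Gamma(z,w)\,dz\,dw=(-1)^{q+1}\alpha!\,\beta!\,c_{\alpha\beta}. \tag{8}
$$

**Step 2 (the estimator).** Put
$$
\kappa_y(z)=\int\Gamma(z,w)\,\bigl[P_{y,h}(dw)-e^{u_y(w)}\,dw\bigr].
$$
If both fits exist and $Ke^{u_y^*}+\kappa_y\ge0$ everywhere, let $Q_y$ have density
$$
x\mapsto h^{-d}\bigl(Ke^{u_y^*}+\kappa_y\bigr)\bigl(h^{-1}(x-y)\bigr).
$$
Otherwise let $Q_y(dx)=K_h(x-y)P(dx)$. Set $T_hP=\int Q_y\,dy$.

Condition (N) holds by construction. Since $\kappa_y$ is orthogonal to $\mathcal P_q$, identity (5) holds on $\mathcal P_q$, and (C$_q$) follows as before.

Take $\chi=1$ on a sufficiently large ball. If $\chi P_{x,h}$ is close to $\chi$ in $H^{-r}$, then both fits exist, and $u_y$, $u_y^*$ and $\kappa_y$ are small, uniformly over the centres $y\in x-h\operatorname{supp}K$. As $K$ is bounded away from zero on $\operatorname{supp}\psi$, the first alternative applies at all these centres. By homogeneity, this remains true on an open cone around $\chi$. On this cone the density is a smooth function of $\chi P_{x,h}$, as in Lemma 2.2. So $(T_h)$ is a local estimator.

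Under the hypothesis of (E$_p$), both fits are exact and $\kappa_y=0$ at all relevant centres for small $h$. Hence (E$_p$) holds.

**Step 3 (kernel and bias).** The perturbation adds $\int\kappa_{x-hz}(z)\,dz$ to the density at $x$. The derivative of $e^{u_y(w)}$ at $\nu=\chi$ is a polynomial in $w$ of degree at most $p$, which $\Gamma$ annihilates. By the first identity in (8), the equivalent kernel is $G^*+(G-G^*)=G$.

If $f$ agrees near $x$ with an admissible function, the perturbation equals
$$
h^{p+1}\iint\Gamma(z,w)\,\rho(x-hz,w,h)\,dw\,dz .
$$
Expand $\rho$ in its first argument around $x$. The terms of order at most $q$ vanish on integration over $z$. By Lemma A.2 and the second identity in (8), what remains is $h^mA_cf(x)+O(h^{m+1})$. Admissible functions can have any Taylor polynomial with positive value at $x$, so this identifies the array as $c$. ∎

### A.5 Asymptotics for (GL)

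**Proof of Theorem 3.3.** Take $f_o=f(x)$ in Section A.4. Let $g$ be admissible and equal near $x$ to the Taylor polynomial of $f$ of order $s$. Write $\hat M(z)$, $M(z)$ and $\tilde M(z)$ for the local moment vectors of $\hat P_n$, $f$ and $g$ at the centre $x-hz$. Put
$$
W=\hat M-M,\qquad D_n=\{z:\|z\|\le(\log n)^2\},\qquad\Lambda(z,M')=\partial_z^\gamma\bigl[K(z)\exp F^{-1}(M')(z)\bigr].
$$
For $M'\in V$, the function $\Lambda$ and its first two derivatives in $M'$ are bounded by $Ce^{-\|z\|^2/4}$.

**Step 1 (nearby centres).** Since $f$ is bounded and continuous at $x$, and $h(\log n)^2\to0$, we have $M\to M_o$ uniformly on $D_n$. The function $W(z)$ and each of its derivatives have second moment $O((nh^d)^{-1})$, uniformly in $z$. Sobolev's inequality on unit cubes gives
$$
\mathbb E\sup_{D_n}\|W\|^2\le C(\log n)^{2d}(nh^d)^{-1}\to0 .
$$
So with asymptotic probability one, $M$ and $\hat M$ map $D_n$ into $V$, and
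$$
h^{|\gamma|}\partial^\gamma\hat f^{\mathtt{GL}}_{n,h}(x)=\int_{D_n}\Lambda\bigl(z,\hat M(z)\bigr)\,dz+R_n .
$$
Here $R_n$ is the contribution of the centres with $z\notin D_n$. It vanishes for large $n$ if $K$ has compact support.

**Step 2 (stochastic term).** The derivative of $\Lambda(z,\cdot)$ at $M_o$ is $\partial^\gamma(K\tau)(z)^\top J^{-1}$. Hence
$$
\int_{D_n}\bigl[\Lambda(z,\hat M(z))-\Lambda(z,M(z))\bigr]dz=\int_{\mathbb R^d}\partial^\gamma(K\tau)(z)^\top J^{-1}W(z)\,dz+R_n',
$$
where
$$
|R_n'|\le C\int e^{-\|z\|^2/4}\,\|W\|\,\bigl(\|W\|+\|M-M_o\|1_{D_n}+1_{D_n^c}\bigr)\,dz=o_p\bigl((nh^d)^{-1/2}\bigr).
$$
By (1) and integration by parts, the main term equals $(-1)^{|\gamma|}Y_{n,h}(G_K^{(\gamma)})$.

**Step 3 (bias).** We have $|f-g|(x+v)\le\omega(v)\|v\|^s$, where $\omega$ is bounded and $\omega(v)\to0$ as $v\to0$. Dominated convergence gives $\int e^{-\|z\|^2/4}\|M-\tilde M\|\,dz=o(h^s)$. Also $\int_{D_n^c}e^{-\|z\|^2/4}dz=o(h^s)$. Therefore
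$$
\int_{D_n}\Lambda(z,M(z))\,dz=\int_{\mathbb R^d}\Lambda(z,\tilde M(z))\,dz+o(h^s)=h^{|\gamma|}\partial^\gamma T_h^{\mathtt{GL}}g(x)+o(h^s),
$$
where $T_h^{\mathtt{GL}}g$ is defined by the same formula as for probability densities. By Lemma A.2,
$$
\partial^\gamma\bigl(T_h^{\mathtt{GL}}g-g\bigr)(x)=-h^{p+1}\int K(z)\,(\partial_y^\gamma\rho)(x-hz,z,h)\,dz .
$$
Expand in the first argument around $x$. The orthogonality relation in Lemma A.2 holds for all $y$-derivatives of $\rho$, so the terms of order at most $p$ vanish. This leaves
$$
(-1)^ph^{2p+2}\sum_{|\alpha|=p+1}\frac1{\alpha!}\int K(z)\,z^\alpha\,\partial_y^{\alpha+\gamma}\rho(x,z,0)\,dz+O(h^{2p+3}).
$$
Since $\int Kz^\alpha\pi_\beta=\int K\pi_\alpha\pi_\beta$, the main term is $h^{2p+2}\partial^\gamma A_cg(x)$ with $c$ as in (4). The derivatives of $f$ and $g$ at $x$ agree up to order $s$, which gives the stated bias.

**Step 4 (distant centres for $K=\varphi$).** At a distant centre, $\hat\Sigma$ may be almost singular. We show that $x$ is then far from the fitted mean in Mahalanobis distance.

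Put $X_0=x$ and $r_n=n^{2/\varepsilon}$. By Markov's inequality, $\max_i\|X_i-x\|\le r_n$ with asymptotic probability one. As $f$ is bounded, an observation lies in this ball and within distance $\delta$ of a given proper affine subspace with probability $O(\delta r_n^{d-1})$. Take $\delta=n^{-d-2}r_n^{-d}$. By a union bound, with asymptotic probability one each observation has distance at least $\delta$ from the affine hull of any $d$ or fewer of the other points $X_0,\dots,X_n$.

Every simplex with $d+1$ of these points as vertices then has volume at least $\delta^d/d!$ and diameter at most $2r_n$. This bounds its width from below. So there is a constant $\kappa$ such that, on this event, every affine function $L$ with $\|DL\|=1$ satisfies
$$
|L(X_i)-L(X_j)|\le n^\kappa,\qquad\max_{i\in I}|L(X_i)|\ge n^{-\kappa}\quad\text{for }I\subset\{0,\dots,n\},\ \#I=d+1. \tag{9}
$$

Fix a centre $y=x-hz$, and label the observations so that their normalized weights satisfy $w_1\ge w_2\ge\cdots$. Let $\bar x=y+h\hat\mu(y)$, $S=h^2\hat\Sigma(y)$ and $\Delta^2=(x-\bar x)^\top S^{-1}(x-\bar x)$.

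The smallest eigenvalue $\lambda$ of $S$ equals $\sum_iw_iL(X_i)^2$ for some $L$ as above. So $\lambda\ge w_{d+1}n^{-2\kappa}$ by (9). Next choose $L$ vanishing at $X_1,\dots,X_d$. By (9) and the Cauchy–Schwarz inequality,
$$
n^{-2\kappa}\le L(x)^2\le(1+\Delta^2)\sum_iw_iL(X_i)^2\le(1+\Delta^2)\,n^{1+2\kappa}w_{d+1}.
$$
Hence $\lambda^{-1}\le n^{1+6\kappa}(1+\Delta^2)$, and
$$
|\partial^\gamma\mathcal N(x;\bar x,S)|\le C\lambda^{-(d+|\gamma|)/2}(1+\Delta)^{|\gamma|}e^{-\Delta^2/2}\le n^Ce^{-\Delta^2/4}.
$$

Finally, put $t^2=h^{-2}\sum_iw_i\|X_i-y\|^2$. Jensen's inequality gives
$$
e^{t^2/2}\le\sum_iw_i\exp\Bigl(\frac{\|X_i-y\|^2}{2h^2}\Bigr)=\frac{(2\pi)^{-d/2}}{h^d\hat f^{\mathtt K}_{n,h}(y)} .
$$
Moreover, $\|\bar x-y\|\le ht$ and $\operatorname{tr}S\le h^2t^2$, so $\Delta\ge\|z\|/t-1$. Distinguishing the cases $t^2\ge\|z\|$ and $t^2<\|z\|$, we find that
$$
h^d\hat f^{\mathtt K}_{n,h}(y)\,e^{-\Delta^2/4}\le e^{-\|z\|/16}\quad\text{for }\|z\|\ge4 .
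$$
By (2), $|R_n|\le n^C\int_{D_n^c}e^{-\|z\|/16}\,dz=o(n^{-1})$ with asymptotic probability one. ∎

### A.6 Different Scales

**Proof of Theorem 3.4.** (a) The numbers $(\theta)_j=\theta(\theta-1)\cdots(\theta-j+1)$ are nonzero. So for $k\ge1$ and $f=u^\theta$ we may write
$$
fB_k[\ell]=\sum_{j=1}^k(\theta)_j\,u^{\theta-j}\,b_j[u], \tag{10}
$$
where $b_j$ is a differential polynomial of weight $k$ which is homogeneous of degree $j$. Put $B^*=\sum_jb_j$.

By (E$_p^\theta$), expression (10) vanishes for $u\in\mathcal P_p$ wherever $u>0$. Adding constants to $u$ shows that each $b_j$ vanishes on $\mathcal P_p$. So $B^*$ satisfies hypothesis (i) of Lemma A.1.

Now let $u=1+tv$ with $v\in\mathcal C_c^\infty$ and small $t$. The coefficient of $t^N$ in (10) is
$$
(\theta)_N\sum_{j\le\min(N,k)}\frac{v^{N-j}}{(N-j)!}\,b_j[v],
$$
which is $(\theta)_N$ times the coefficient of $t^N$ in $e^{tv}B^*[tv]$. Applying (7) to $\theta\log(1+tv)$ therefore shows that $B^*$ satisfies hypothesis (ii).

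By Lemma A.1, $B^*=0$ for $k<m$, and then (10) vanishes. For $k=m$ we have $e^vB^*[v]=A_c(e^v)$, so the coefficient of $t^N$ in (10) equals
$$
\frac{(\theta)_N}{(N-1)!}\sum_{\alpha,\beta}c_{\alpha\beta}\,\partial^\alpha\bigl(v^{N-1}\partial^\beta v\bigr).
$$
This is also the coefficient of $t^N$ in $\theta\sum c_{\alpha\beta}\partial^\alpha(u^{\theta-1}\partial^\beta u)$. Both expressions are $u^\theta$ times a polynomial in the ratios $u^{(\gamma)}/u$, so they agree for all $u>0$. Absorbing $\theta$ into $c$ proves (a).

(b) Let $T_h$ be convolution with $h^{-d}G(\cdot/h)$, where $G\in\mathcal C_c^\infty$ has integral one, vanishing moments of orders $1,\dots,q$, and a nonzero moment of order $q+1$. This local estimator satisfies (C$_q$) and reproduces $\mathcal P_q$, which contains $u^\theta$ for every $u\in\mathcal P_p$. By (6), $B_{q+1}\ne0$. ∎
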